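# Forced Switching at the Thermal Rate: Passivity and Power Tracking Control of Heterogeneous TCL Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when one broadcast set-point can make a heterogeneous population of thermostatically controlled loads (TCLs) track a power reference with stable internal dynamics. We use the mean-field model of first-order loads without thermal noise, under deadband control with random forced switching. A load with time constant $RC$ is forced ON and OFF at Poisson rates $\kappa_0/(RC)$ and $\kappa_1/(RC)$. We prove that all such populations are minimum phase, from set-point to true aggregate power, if and only if $\kappa_0=\kappa_1=1$. For any other pair, some population whose loads differ only in capacitance has an unstable zero. At the rate $1/(RC)$ we also prove a passivity inequality for the nonlinear model. It requires duty cycles away from 0 and 1, and set-point and ambient speeds below $\Delta/(2RC)$, where $\Delta$ is the deadband width. Under these conditions, if the reference is feasible and both it and the ambient temperature vary slowly enough, a relay that uses only the sign of the power error drives every bounded initial distribution exponentially to an exactly tracking solution.

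## 1 Introduction

Air conditioners, refrigerators and water heaters can shift their consumption at little cost to their users. A simple way to use this flexibility is to broadcast a common set-point change and correct it from the measured total power [5, 6]. The risk is that a common signal synchronizes the loads [7]. A controller must therefore stabilize the distribution of the loads as well as the tracking error.

Since the work of Malhamé and Chong [4], this distribution has been described by coupled partial differential equations (PDEs). Zheng, Zhu and Li [1], following [2], applied input-output linearization to such a model with a moving deadband and forced switching. They track a temperature-weighted power, treat the switching fluxes as given disturbances, and represent heterogeneity by diffusion. Their internal stability result is an $L^1$ bound, which does not exclude synchronization. The later work [3] proves finite-time input-to-state stability of the error for an output that adds two correction terms to the power. These results do not say whether the *true* power of a heterogeneous population can be tracked with asymptotically stable internal dynamics, or which forced switching achieves this.

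Randomized switching has been studied as an actuator and as a source of mixing [8, 9]. Tindemans, Trovato and Strbac [10] prescribe the expected power by letting each appliance compute time-varying switching rates from its thermal model and the reference. Closest to our aim, Bušić and Meyn [11, 12] design finite-state Markov loads whose transition laws depend on a broadcast signal and whose mean-field linearization is positive real. They ask in [11] whether their nonlinear model is passive. Our setting differs from these: the broadcast signal moves an ordinary deadband, and the forced switching rates are constants.

We keep the individual load model of [1], take the forced switchings to be Poisson, and treat the heterogeneity and the switching fluxes exactly. There are two main results.

1. **Exactly one choice of rates works for all populations** (Theorem 4). If each load is toggled at its *thermal rate* $1/(RC)$, its transfer function has positive real part, so every mixture of loads is minimum phase. Any other pair of multiples of $1/(RC)$, whether smaller or larger, fails for some population with at most two capacitances. These counterexamples have narrow deadbands and duty cycles near 0 or 1.
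2. **At the thermal rate, tracking is globally exponentially stable** (Theorems 1–3). The initial distribution need not be close to equilibrium, and the heterogeneity need not be small. The set-point speed must stay below $\Delta/(2RC)$, the duty cycles must keep an explicit margin from 0 and 1, and the reference and ambient temperature must vary slowly.

Both results use a decoupling of the transport equations at the thermal rate. The decoupling is a step of the classical Laplace cascade. Ganzha, Loginov and Tsarev [13] used it to solve an equivalent randomly switched flow without thermostat or control; see also [14]. Weighted energies are likewise standard for hyperbolic systems [15]. What is new here is the passivity for moving boundaries, its use for heterogeneous populations, and the necessity of the rate.

Section 2 presents the model and Section 3 the control laws. Section 4 treats well-posedness and stability, and Section 5 characterizes the switching rates. Section 6 evaluates the conditions on a benchmark, and Section 7 concludes. The existence proofs are in the appendices.

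## 2 Modeling of TCL populations

### 2.1 Individual dynamics with forced switching

The temperature of a cooling load obeys
$$
\dot x=\frac{x_e(t)-x-mRP}{RC},\qquad m\in\{0,1\}, \tag{1}
$$
where $x_e$ is the ambient temperature and $R,C,P$ are the thermal resistance, capacitance and power. The load turns ON ($m=1$) at $\theta(t)+\Delta/2$ and OFF at $\theta(t)-\Delta/2$. The set-point $\theta$ is common to all loads, and $u=\dot\theta$ is the control. Fixed individual set-point offsets can be absorbed in $x_e$. Put
$$
k=\frac1{RC},\qquad c=\frac PC,\qquad r=\frac c\Delta,\qquad \varepsilon=\frac{\Delta}{RP}=\frac kr .
$$
Inside the deadband, the load is forced from OFF to ON at Poisson rate $\lambda_0=\kappa_0k$, and from ON to OFF at rate $\lambda_1=\kappa_1k$. The constants $\kappa_0,\kappa_1\ge0$ are the same for all loads.

A *population* is a probability space $(\mathcal A,\mu)$ of load types $\alpha$, weighted by rated electric power. The parameters $R,C,P,\Delta,x_e$ depend measurably on $\alpha$, and $R,C,P,\Delta$ lie between positive constants. We usually omit $\alpha$ and write $\langle f\rangle=\int f\,\mathrm d\mu$.

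### 2.2 PDE aggregate model

Let $z=(x-\theta)/\Delta+1/2\in[0,1]$. Unmarked integrals are over $z\in[0,1]$, $\|\cdot\|$ is the $L^2(0,1)$ norm, and $[f]=f(1)-f(0)$. Define
$$
d=\frac{x_e-\theta}{RP},\qquad h=d-\varepsilon\Big(z-\frac12\Big),\qquad \hat h=h-\frac uc .
$$
Here $d$ is the nominal duty cycle. In the coordinate $z$, OFF loads have velocity $r\hat h$ and ON loads have velocity $-r(1-\hat h)$. While $0<\hat h<1$, the OFF and ON densities $v,w$ of each type satisfy
$$
\begin{aligned}
&v_t+r(\hat hv)_z=-\lambda_0v+\lambda_1w,\\
&w_t-r\big((1-\hat h)w\big)_z=\lambda_0v-\lambda_1w,\\
&\hat hv=(1-\hat h)w\quad\text{at }z=0,1 .
\end{aligned} \tag{2}
$$
The output is the true aggregate power, normalized by its maximum:
$$
y=\langle y_\alpha\rangle,\qquad y_\alpha=\int w .
$$
Initial densities are always nonnegative, bounded uniformly in $\alpha$, and normalized by $\int(v+w)=1$. A *solution* is bounded on bounded time intervals and satisfies
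$$
\frac{\mathrm d}{\mathrm dt}\int(\varphi_0v+\varphi_1w)=\int\Big(r\hat h\varphi_0'v-r(1-\hat h)\varphi_1'w+(\varphi_1-\varphi_0)(\lambda_0v-\lambda_1w)\Big) \tag{3}
$$
for all $\varphi_0,\varphi_1\in C^1[0,1]$ that agree at $z=0$ and at $z=1$.

If $\theta$ is Lipschitz and $\hat h$ stays in a compact subset of $(0,1)$, there is a unique solution. Indeed, no characteristic crosses the deadband in time less than $1/r$. On such a time step, integration along characteristics turns (2) into a Volterra system with bounded nonnegative coefficients, which Picard iteration solves. The solution is nonnegative, has mass one, and has locally bounded traces at $z=0,1$. In particular, $y$ is locally Lipschitz.

### 2.3 Equivalent PDE model at the thermal rate

Set
$$
K=\int_0^z(v+w-1),\qquad p=v-(1-h)-\varepsilon K,\qquad q=w-h+\varepsilon K .
$$
Since $K_z=p+q$, this change of variables is invertible, and $\int(p+q)=0$. Write $D_0=\partial_t+r\hat h\partial_z$ and $D_1=\partial_t-r(1-\hat h)\partial_z$.

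**Proposition 1.** *If $\kappa_0=\kappa_1=1$, then*
$$
D_0p=\dot d,\qquad D_1q=-\dot d,\qquad \hat hp-(1-\hat h)q=\frac uc\quad\text{at }z=0,1 . \tag{4}
$$
*With $n=\int(hp-(1-h)q)$, the output satisfies*
$$
y_\alpha=d-n,\qquad \dot y_\alpha=r[\hat hp]-\frac{ku}{c}+2kn . \tag{5}
$$

*Proof.* Since $r\hat h_z=-k$, system (2) gives $D_0v=kw$ and $D_1w=kv$. It also gives $K_t=-r(\hat hv-(1-\hat h)w)$, so
$$
D_0K=r(w-\hat h),\qquad D_1K=r(1-\hat h-v).
$$
Combining these with $D_0h=\dot d-k\hat h$ and $D_1h=\dot d+k(1-\hat h)$ gives the transport equations in (4). The boundary condition follows because $K$ vanishes at both ends.

Integration by parts gives $n=\varepsilon\int K-\int q$, hence $y_\alpha=d-n$. Finally, (2) gives $\dot y_\alpha=r[\hat hv]+k(1-2y_\alpha)$, and
$$
[\hat hv]=[\hat hp]-\varepsilon(1-2d)-\varepsilon u/c .
$$
This proves (5). $\square$

For constant $\theta$ and $x_e$, the state $p=q=0$ is an equilibrium. It has $v=1-h$ and $w=h$, so the temperature is uniformly distributed over the deadband.

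## 3 Aggregate power tracking control design

Let $y_d$ be the reference and $e=y-y_d$ the error. At the thermal rate, (2) gives $\dot y_\alpha=F_\alpha-uH_\alpha$, where
$$
F_\alpha=r(hv)(1,t)-r\big((1-h)w\big)(0,t)+k(1-2y_\alpha),\qquad H_\alpha=\frac{v(1,t)+w(0,t)}{\Delta}.
$$
The input-output linearization used in [1] therefore applies to the unweighted power. The law
$$
u=\frac{\langle F_\alpha\rangle-\dot y_d}{\langle H_\alpha\rangle} \tag{6}
$$
gives $\dot e=0$. We use (6) only to construct an exactly tracking solution.

The implemented controller needs no densities. Fix a set-point range $\Theta=[\theta_-,\theta_+]$ and a speed $U>0$. Call $\theta$ *admissible* if it is $U$-Lipschitz with values in $\Theta$. The relay law is
$$
u=U\ \text{ if }e>0\text{ and }\theta<\theta_+,\qquad u=-U\ \text{ if }e<0\text{ and }\theta>\theta_- . \tag{7}
$$
A *closed-loop solution* is a solution of (2) whose set-point is admissible and satisfies (7) almost everywhere. This definition allows sliding on $e=0$.

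## 4 Well-posedness and stability of the closed-loop system

### 4.1 Well-posedness

We use the following assumptions.

**(A1)** $\kappa_0=\kappa_1=1$ and $0<U<\inf_\alpha \Delta/(2RC)$.

**(A2)** $|\dot x_e|\le U$, and $4\Delta\le x_e(t)-\theta\le RP-4\Delta$ for all $\alpha$, $t$ and $\theta\in\Theta$.

**(A3)** The functions $y_d$ and $x_e$ belong to $W^{2,\infty}(\mathbb R)$ and are constant for $t\le t_0$, for some $t_0\le0$. Their first and second derivatives are bounded by $\delta$. The static set-point $\theta_s$, defined by $\langle (x_e-\theta_s)/(RP)\rangle=y_d$, stays in $[\theta_-+\varpi,\theta_+-\varpi]$ for some $\varpi>0$.

Assumption (A3) limits how fast the data vary, but their total variation may be large. For admissible set-points, (A1) and (A2) give
$$
4\varepsilon\le d\le1-4\varepsilon,\qquad |u|/c<\varepsilon/2,\qquad 3\varepsilon\le\hat h\le1-3\varepsilon,\qquad|\dot d|\le k\varepsilon . \tag{8}
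$$

In this section and in Appendix A, positive constants $M,\gamma,S_0,\delta_0$ and the constants in $O(\cdot)$ may change from line to line. They depend only on the parameter bounds, on $U$, on the gap $\inf_\alpha\Delta/(2RC)-U$, and on $\varpi$. For a solution marked with a star, put
$$
S(t)^2=\big\langle\|p^*\|_{H^1}^2+\|q^*\|_{H^1}^2\big\rangle .
$$

**Theorem 1.** *Assume (A1)–(A3) with $\delta\le\delta_0$. There are an admissible set-point $\theta^*$ and a solution $(v^*,w^*)$ of (2), at equilibrium for $t\le t_0$, such that for all $t$*
$$
y^*=y_d,\qquad |\theta^*-\theta_s|+|u^*|+S\le M\delta .
$$
*The densities are Lipschitz in $(z,t)$ on bounded time intervals, uniformly in $\alpha$.*

**Proposition 2.** *Assume (A1) and (A2), and let $y_d$ be Lipschitz. For any initial densities and any $\theta(0)\in\Theta$, a closed-loop solution exists on $[0,\infty)$.*

The proofs are in Appendices A and B. We do not claim uniqueness for the relay system. The stability theorem below holds for all of its solutions.

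### 4.2 Stability analysis

The main estimate compares two solutions. A tilde denotes a difference, as in $\tilde p=p-p^*$. Define
$$
E=d\|\tilde p\|^2+(1-d)\|\tilde q\|^2,\qquad \mathcal E=\tfrac12\langle cE\rangle,\qquad G_0=\langle1/(RP)\rangle .
$$

**Theorem 2.** *Assume (A1). Consider two solutions with admissible set-points $\theta,\theta^*$ and ambient temperatures $x_e,x_e^*$ satisfying (A2). Let the starred solution be Lipschitz as in Theorem 1, and let $\xi$ be a constant with $|\tilde x_e|+|\dot{\tilde x}_e|\le\xi$. Then*
$$
|\tilde y+G_0\tilde\theta|\le M(\sqrt{\mathcal E}+\xi). \tag{9}
$$
*At almost every time at which $S\le S_0$,*
$$
\dot{\mathcal E}+\gamma\big(\mathcal E+\tilde u^2+\dot{\tilde y}^{\,2}\big)\le-\tilde u\,\dot{\tilde y}+M\big(S^2\tilde y^2+\xi^2\big). \tag{10}
$$

No smallness is required of the unstarred solution. If $x_e=x_e^*$ is constant and the starred solution is an equilibrium, then $S=\xi=0$. In that case (10) says that the nonlinear population is strictly passive from $u$ to $-\dot y$.

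*Proof.* Fix $\alpha$. Let $a=\tilde u/c$ and
$$
g=\hat h-\hat h^*=\frac{\tilde x_e-\tilde\theta}{RP}-a,\qquad \Lambda=|g|\big(\|p^*\|_{H^1}+\|q^*\|_{H^1}\big)+\xi .
$$
For a function $f$ of $z$, write $N_f=\int(f\tilde p-(1-f)\tilde q)$. The difference $\tilde h$ does not depend on $z$, and $\int(p^*+q^*)=0$. Hence $\tilde n=N_h$ and $\tilde y_\alpha=\tilde d-N_h$. Averaging over $\alpha$ gives (9).

*Step 1: the difference equations.* Subtract the two copies of (4) and (5). The terms $gp_z^*$, $gq_z^*$, $g(p^*+q^*)$, $g[p^*]$ and $\dot{\tilde x}_e$ are $O(\Lambda)$, so
$$
\begin{aligned}
&D_0\tilde p=-ka+O(\Lambda),\qquad D_1\tilde q=ka+O(\Lambda)&&\text{in }L^2(0,1),\\
&\hat h\tilde p-(1-\hat h)\tilde q=a+O(\Lambda)&&\text{at }z=0,1,\\
&\dot{\tilde y}_\alpha=r[\hat h\tilde p]-ka+2kN_h+O(\Lambda).
\end{aligned} \tag{11}
$$
The chain rule along characteristics, together with $r\hat h_z=-k$, gives
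$$
\dot E=-kE+\dot d\big(\|\tilde p\|^2-\|\tilde q\|^2\big)-2kaN_d-r[\Phi]+O(\Lambda\sqrt E),
$$
where $\Phi=d\hat h\tilde p^2-(1-d)(1-\hat h)\tilde q^2$.

*Step 2: the boundary terms.* Split the flux as
$$
\Phi=\Big((\hat h\tilde p)^2-\big((1-\hat h)\tilde q\big)^2\Big)+(d-\hat h)\big(\hat h\tilde p^2+(1-\hat h)\tilde q^2\big).
$$
Let $B$ be the sum of $\hat h\tilde p^2+(1-\hat h)\tilde q^2$ over $z=0,1$. We have $d-\hat h=\varepsilon(z-\frac12)+u/c$. The second part of $\Phi$ therefore contributes at most $-(k/2-U/\Delta)B$ to $\dot E$, and $k/2-U/\Delta>0$ by (A1).

By the boundary condition in (11), the first part of $\Phi$ equals
$$
2a\hat h\tilde p-a^2+O\big(\Lambda(|a|+\sqrt B+\Lambda)\big)
$$
at each end. The term $a^2$ cancels between the two ends. Eliminating $[\hat h\tilde p]$ by the last line of (11), and using $2N_h-N_d=N_{2h-d}$, we obtain
$$
\begin{aligned}
\dot E+2a\dot{\tilde y}_\alpha\le{}&-kE+\dot d\big(\|\tilde p\|^2-\|\tilde q\|^2\big)-2ka^2+2kaN_{2h-d}\\
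&-\Big(\frac k2-\frac U\Delta\Big)B+O\big(\Lambda(\sqrt E+|a|+\sqrt B+\Lambda)\big).
\end{aligned} \tag{12}
$$

*Step 3: the interior terms.* By (8), $\varepsilon(\|\tilde p\|^2+\|\tilde q\|^2)\le E/4$. The term containing $\dot d$ is thus at most $kE/4$. The function $f=2h-d$ takes values in $[0,1]$, and $|f-d|\le\varepsilon$. By Jensen's inequality,
$$
N_f^2\le\int\big(f\tilde p^2+(1-f)\tilde q^2\big)\le\tfrac54E .
$$
Hence $2aN_f\le\frac74a^2+\frac57E$. The first line on the right of (12) is therefore at most $-\frac k{28}E-\frac k4a^2$.

*Step 4: summation over the population.* By (11), $\dot{\tilde y}_\alpha^{\,2}\le M(B+a^2+E+\Lambda^2)$. Young's inequality now turns (12) into
$$
\dot E+2a\dot{\tilde y}_\alpha+\gamma\big(E+a^2+\dot{\tilde y}_\alpha^{\,2}\big)\le M\Lambda^2 .
$$
Multiply by $c/2$ and average. Since $ca=\tilde u$ is the same for every type, the terms $ca\,\dot{\tilde y}_\alpha$ average to $\tilde u\dot{\tilde y}$. For $S\le1$, (9) gives
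$$
\langle\Lambda^2\rangle\le MS^2(\tilde u^2+\mathcal E+\tilde y^2)+M\xi^2 .
$$
The terms $S^2\tilde u^2$ and $S^2\mathcal E$ are absorbed on the left when $S_0$ is small. This proves (10). $\square$

**Theorem 3.** *Assume (A1)–(A3) with $\delta\le\delta_0$, and let $(\theta^*,v^*,w^*)$ be the solution of Theorem 1. For a closed-loop solution with any initial densities and any $\theta(0)\in\Theta$, put*
$$
V=|e|+|\theta-\theta^*|^2+\big\langle\|v-v^*\|^2+\|w-w^*\|^2\big\rangle .
$$
*Then, for all $t\ge0$,*
$$
V(t)+\operatorname{meas}\{\tau\ge t:\ y(\tau)\ne y_d(\tau)\}\le M\mathrm e^{-\gamma t}\,V(0).
$$

In particular, tracking is exact outside a set of times of finite measure.

*Proof.* Apply Theorem 2 with $\xi=0$ and $\tilde y=e$. Since $|e|\le1$, (9) and the definitions of $p,q$ show that $V$ and $\mathcal E+|e|$ are comparable.

Let $\chi$ be the indicator of $\{e\neq0\}$. We claim that almost everywhere
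$$
\chi\le M(\mathcal E+\tilde u^2). \tag{13}
$$
Take $\delta_0$ so small that $|u^*|\le U/2$ and $|\theta^*-\theta_s|\le\varpi/2$. If $e>0$ and $\theta<\theta_+$, then $\tilde u\ge U/2$. If $e>0$ and $\theta=\theta_+$, then (9) gives
$$
G_0\varpi/2\le e+G_0\tilde\theta\le M\sqrt{\mathcal E}.
$$
The case $e<0$ is symmetric, so (13) holds.

Almost everywhere on $\{e=0\}$ we have $\dot e=0$. Hence $|u^*\dot e|\le\frac\gamma2\dot e^2+M\delta^2\chi$. Also $S^2e^2\le M\delta^2\chi$. For small $\delta_0$, (10) and (13) yield
$$
\dot{\mathcal E}+u\dot e+\gamma J\le0,\qquad J=\mathcal E+\dot e^2+\chi . \tag{14}
$$

Next we show that $\int_{t_1}^{t_2}u\dot e\,\mathrm dt\ge-U|e(t_1)|$. Let $(\tau_1,\tau_2)$ be a component of $\{e>0\}\cap(t_1,t_2)$. On it, $u=U$ up to some time $\tau\in[\tau_1,\tau_2]$, and $u=0$ afterwards. The component contributes
$$
U\big(e(\tau)-e(\tau_1)\big)\ge-Ue(\tau_1),
$$
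and $e(\tau_1)=0$ unless $\tau_1=t_1$. Components of $\{e<0\}$ are treated in the same way, and summing gives the bound. Integration of (14) now gives
$$
\mathcal E(t_2)+\gamma\int_{t_1}^{t_2}J\,\mathrm dt\le\mathcal E(t_1)+U|e(t_1)| . \tag{15}
$$

Let $W(t)=\int_t^\infty J\,\mathrm d\tau$. By (15), $W(0)\le MV(0)$. Since $|e|\le\chi$, (15) also gives $W\le MJ=-M\dot W$. Thus $W(t)\le M\mathrm e^{-\gamma t}V(0)$, which bounds the measure in the statement.

For $t\ge1$, averaging (15) over $t_1\in[t-1,t]$ gives $\mathcal E(t)\le MW(t-1)$. For $t\le1$, use (15) with $t_1=0$. Finally, $|\dot e|\le(\chi+\dot e^2)/2$ almost everywhere, so
$$
|e(t)|\le\int_t^{t+1}(|e|+|\dot e|)\,\mathrm d\tau\le2W(t).\qquad\square
$$

## 5 Characterization of the forced switching rates

Now let $\kappa_0,\kappa_1\ge0$ be arbitrary. In this section the ambient temperatures are constant, and all loads operate about a set-point $\bar\theta$ with
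$$
5\Delta\le x_e-\bar\theta\le RP-5\Delta . \tag{16}
$$
The symbols $d$ and $h$ refer to $\bar\theta$. Direct substitution shows that (2) has the equilibrium
$$
\bar v=(1-h)\rho,\qquad\bar w=h\rho,\qquad\rho\propto h^{\kappa_0-1}(1-h)^{\kappa_1-1},\qquad\int\rho=1 .
$$
Denote its outputs by $\bar y_\alpha$ and $\bar y$. Put $\lambda=\lambda_0+\lambda_1$, $\sigma=h(1-h)$ and $b=(2h-1)\rho$. We first identify the transfer function $G$ of one type, writing $\mathcal L$ for the Laplace transform.

**Lemma 1.** *Choose the time unit so that $r=1$, and hence $k=\varepsilon$. For $\operatorname{Re}s>0$, the problem*
$$
(\sigma\rho\eta')'=(s+k)\big((s+\lambda)\rho\eta+(b\eta)'\big),\qquad\eta(0)=\eta(1)=1, \tag{17}
$$
*has a unique solution. Put $G(s)=\frac{s+k}{\Delta}\int\rho\eta$. If the load starts at equilibrium with $\theta(0)=\bar\theta$, and $|\theta-\bar\theta|+|u|\le\delta$ for all time, then for fixed $s$, as $\delta\to0$,*
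$$
\mathcal L(y_\alpha-\bar y_\alpha)(s)=-G(s)\,\mathcal L(\theta-\bar\theta)(s)+O(\delta^2). \tag{18}
$$
*Moreover,*
$$
\begin{aligned}
\Delta\operatorname{Re}G(s)={}&(\operatorname{Re}s+\lambda)\int\rho|\eta|^2+\operatorname{Re}\frac1{s+k}\int\sigma\rho|\eta'|^2\\
&+\frac12\int b'\big(|\eta|^2-1\big)-(\lambda-k)\operatorname{Re}\int\rho\eta .
\end{aligned} \tag{19}
$$

*Proof.* With $\psi=\varphi_1-\varphi_0$, consider the backward problem
$$
h\varphi_0'=s\varphi_0-\lambda_0\psi,\qquad(1-h)\varphi_1'=1-s\varphi_1-\lambda_1\psi,\qquad\psi(0)=\psi(1)=0. \tag{20}
$$
For a solution of the homogeneous problem, the overall maximum of $|\varphi_0|$ and $|\varphi_1|$ is attained by $\varphi_0$ at some $z<1$, or by $\varphi_1$ at some $z>0$. The corresponding equation gives $\operatorname{Re}s\,|\varphi_j|^2\le0$ at that point. So the homogeneous solution vanishes, and (20) is uniquely solvable.

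Use this solution in (3), where $\hat h=h-(u+k(\theta-\bar\theta))/c$. Subtract the equilibrium, multiply by $\mathrm e^{-st}$ and integrate in time. This gives the exact identity
$$
\mathcal L(y_\alpha-\bar y_\alpha)(s)=-\frac1\Delta\int_0^\infty\mathrm e^{-st}\big(u+k(\theta-\bar\theta)\big)\Big(\int(\varphi_0'v+\varphi_1'w)\Big)\mathrm dt .
$$
The difference $(v-\bar v,w-\bar w)$ solves (2) with interior and boundary sources of size $O(\delta)$. System (2) does not increase the $L^1$ norm, so this difference is $O(\delta t)$ in $L^1$. Hence (18) holds with $G$ replaced by
$$
G_1=\frac{s+k}\Delta\int\rho\big((1-h)\varphi_0'+h\varphi_1'\big).
$$

To show that $G_1=G$, let $\zeta=h\varphi_0'+(1-h)\varphi_1'$. Then $\zeta=1-(s+\lambda)\psi$ and $\varphi_0'=\zeta-(1-h)\psi'$. Differentiating the first equation of (20) gives
$$
(\sigma\zeta')'+\big(s(2h-1)+\lambda h-\lambda_0\big)\zeta'=(s+k)(s+\lambda)\zeta .
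$$
Since $(\sigma\rho)'=(\lambda h-\lambda_0)\rho$ and $\sigma'=k(2h-1)$, this is equivalent to
$$
(\sigma\rho\zeta')'+(s+k)b\zeta'=(s+k)(s+\lambda)\rho\zeta,\qquad\zeta(0)=\zeta(1)=1 . \tag{21}
$$
The reduction is reversible through $s\varphi_0=h\zeta-\sigma\psi'+\lambda_0\psi$. Thus (21) is uniquely solvable, and so is its adjoint problem (17).

We have $(1-h)\varphi_0'+h\varphi_1'=\zeta+(2h-1)\psi'$. Integrating (21) therefore gives $\Delta G_1=[\sigma\rho\zeta']/(s+\lambda)$. Green's identity for (17) and (21) gives
$$
[\sigma\rho\zeta']=[\sigma\rho\eta'-(s+k)b\eta]=(s+k)(s+\lambda)\int\rho\eta .
$$
Hence $G_1=G$.

For (19), divide (17) by $s+k$, multiply by $\bar\eta-1$, integrate, and take real parts. The last term is evaluated by $\operatorname{Re}\int(b\eta)'(\bar\eta-1)=\frac12\int b'(|\eta|^2-1)$. $\square$

In a common time unit, the transfer function of a population is $\langle G\rangle$.

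**Theorem 4.** *For $\kappa_0,\kappa_1\ge0$, the following statements about loads and populations satisfying (16) are equivalent.*

*(i) $\kappa_0=\kappa_1=1$.*

*(ii) Every load satisfies $\operatorname{Re}G(s)\ge3/(4RP)$ for $\operatorname{Re}s>0$.*

*(iii) Every population is minimum phase, in the sense that $\langle G\rangle$ has no zero with $\operatorname{Re}s>0$.*

*(iv) Every population has constants $\delta_0,M>0$ with the following property. Let $y_d=\bar y$ for $t\le0$, and let $\delta=\|y_d-\bar y\|_{W^{2,\infty}(\mathbb R)}\le\delta_0$. Then the nonlinear system (2), started at equilibrium, produces $y=y_d$ under some set-point with $\theta(0)=\bar\theta$ and $|\theta-\bar\theta|+|u|\le M\delta$.*

*If (i) fails, then (iii) and (iv) fail for a population with at most two types, which differ only in $C$.*

*Proof.* Assume (i). Then $\rho=1$, $\lambda=2k$ and $b'=-2k$. By (19),
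$$
\Delta\operatorname{Re}G\ge\varepsilon\big(\|\eta\|^2+1-\|\eta\|\big)\ge\tfrac34\varepsilon ,
$$
which is (ii). Averaging shows that (ii) implies (iii). Statement (iv) follows from (i) by Theorem 1, with $t_0=0$, $\theta_\pm=\bar\theta\pm\inf_\alpha\Delta$, and any $U$ allowed by (A1).

Now suppose that (i) fails. The substitution $(z,h)\mapsto(1-z,1-h)$ exchanges $\kappa_0$ and $\kappa_1$ and preserves (17) and $G$. We may therefore assume $\kappa_0\ne1$.

*Step 1: narrow deadbands.* Take $r=1$, and fix $d\in(0,1)$ and $\omega>0$. Put $\beta_0=\omega/d$ and $\beta_1=\omega/(1-d)$, and suppose that $\mathrm e^{i\beta_1}\ne\mathrm e^{-i\beta_0}$. The coefficients of (17) depend smoothly on $\varepsilon$ up to $\varepsilon=0$, where $k=\lambda=0$ and $\rho=1$. For $\varepsilon=0$ and $s=i\omega$, the unique solution is
$$
\eta_0=A\mathrm e^{-i\beta_0z}+(1-A)\mathrm e^{i\beta_1z},\qquad A=\frac{\mathrm e^{i\beta_1}-1}{\mathrm e^{i\beta_1}-\mathrm e^{-i\beta_0}} .
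$$
For small $\varepsilon$, problem (17) is therefore uniquely solvable near $s=i\omega$, and both $G$ and (19) extend continuously to that point. As $\varepsilon\to0$ we have $\eta\to\eta_0$ in $C^1$, so
$$
\Delta G(i\omega)\to i\omega\int\eta_0=A(1-\mathrm e^{-i\beta_0}),\qquad\frac\Delta\varepsilon\operatorname{Re}G(i\omega)\to\Psi . \tag{22}
$$
Here, by (19) and with $\kappa=\kappa_0+\kappa_1$,
$$
\begin{aligned}
\Psi={}&\kappa\|\eta_0\|^2+\frac{d(1-d)}{\omega^2}\|\eta_0'\|^2-(\kappa-1)\operatorname{Re}\int\eta_0\\
&+\frac12\Big(-2+(2d-1)\Big(\frac{1-\kappa_0}d+\frac{\kappa_1-1}{1-d}\Big)\Big)\big(\|\eta_0\|^2-1\big).
\end{aligned}
$$

*Step 2: small duty cycles.* Prescribe phases $\beta_0^\circ\in\mathbb R$ and $\beta_1^\circ>0$ with $\mathrm e^{i\beta_1^\circ}\ne\mathrm e^{-i\beta_0^\circ}$, and let $A^\circ$ be the corresponding value of $A$. As $d\to0$, choose $\omega\to\beta_1^\circ$ such that $\omega/d\equiv\beta_0^\circ\pmod{2\pi}$. Then $A\to A^\circ$, and the two exponentials in $\eta_0$ become orthogonal. Consequently
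$$
\|\eta_0\|^2\to|A^\circ|^2+|1-A^\circ|^2,\qquad\frac{d^2}{\omega^2}\|\eta_0'\|^2\to|A^\circ|^2,
$$
and
$$
d\,\Psi\to\kappa_0|A^\circ|^2-(\kappa_0-1)\operatorname{Re}A^\circ . \tag{23}
$$

Choose $\beta_0^\circ=\pm\pi/2$, with the sign of $\kappa_0-1$, and $\beta_1^\circ=\tau>0$ small. Then $A^\circ=\tau(\pm1+i)/2+O(\tau^2)$. The limit in (23) is
$$
-|\kappa_0-1|\tau/2+O(\tau^2)<0,
$$
while $A^\circ(1-\mathrm e^{-i\beta_0^\circ})=i\tau+O(\tau^2)$. The phases $(-\beta_0^\circ,2\pi-\tau)$ conjugate this last number and $A^\circ$, so they leave the limit (23) unchanged.

Fix $\tau$, then $d$, then $\varepsilon$, each small enough. By (22), we obtain one load satisfying (16) and two frequencies $\omega_1,\omega_2>0$ such that $G(i\omega_1)$ lies in the open second quadrant and $G(i\omega_2)$ lies in the open third quadrant.

*Step 3: an unstable zero.* At $s=0$, with $Y=\rho\eta$, equation (17) becomes $(\sigma Y')'=(\lambda h-\lambda_0)Y'$. So $Y'$ is a multiple of $\rho$. The problem is uniquely solvable, and $Y$ is monotone between the positive values $\rho(0)$ and $\rho(1)$. Thus $G$ is continuous at $0$ and $G(0)>0$.

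Choose $s_0$ close to $i$ with $\operatorname{Re}s_0>0$, so that $G(\omega_1s_0)$ and $G(\omega_2s_0)$ remain in their quadrants. If $G$ vanishes on the ray $\{\ell s_0:\ell>0\}$, then a single type violates (iii).

Otherwise, take the continuous argument of $G$ along this ray, starting from $0$. It attains values congruent modulo $2\pi$ to a point of $(\pi/2,\pi)$ and to a point of $(-\pi,-\pi/2)$. Its range is therefore an interval of length greater than $\pi$. Hence there are $\ell_1,\ell_2>0$ and $\mu_1\in(0,1)$ with
$$
\mu_1G(\ell_1s_0)+(1-\mu_1)G(\ell_2s_0)=0 .
$$
Replacing $C$ by $\ell C$ only rescales time, and turns $G(s)$ into $G(\ell s)$. The population with capacitances $\ell_1C,\ell_2C$ and weights $\mu_1,1-\mu_1$ thus violates (iii).

*Step 4: failure of nonlinear tracking.* Let $s_1$ be a zero of $\langle G\rangle$ with $\operatorname{Re}s_1>0$, for the population just found. Choose a real $f\in C_c^\infty(0,\infty)$ with $\mathcal Lf(s_1)\ne0$. If (iv) held, we could apply it to $y_d=\bar y+\delta f$. Averaging (18) would give $\delta\,\mathcal Lf(s_1)=O(\delta^2)$, which is false for small $\delta$. $\square$

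At the thermal rate, (ii) also gives $\operatorname{Re}(1/\langle G\rangle)>0$ for $\operatorname{Re}s>0$. Hence $1+Z\langle G\rangle$ has no zero there for any positive real controller $Z$. This includes proportional–integral control with arbitrary positive gains.

## 6 A benchmark example

The nominal load in [1] has $R=2\,^\circ$C/kW, $C=10$ kWh/$^\circ$C, $P=14$ kW and $\Delta=0.5\,^\circ$C. The temperature condition in (A2) reads $2\le x_e-\theta\le26\,^\circ$C, which covers ordinary operation.

The thermal rate amounts to one forced switching every 20 hours on average. At equilibrium, the rate of compressor starts is
$$
rh(1)\bar v(1)+k\int\bar v=r\Big(d(1-d)+\frac\varepsilon2-\frac{\varepsilon^2}4\Big).
$$
For $x_e-\theta=10\,^\circ$C this is $0.668$ per hour. Without forced switching it is $0.643$ per hour, so the cost is about 4% more starts.

The speed bound in (A1) is $0.0125\,^\circ$C/h for this load. Theorem 3 therefore does not cover fast regulation, although the linear statement (ii) holds at all frequencies.

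The speed $\Delta/(2RC)$ has a physical meaning. Take $U$ slightly above it, keep $x_e$ constant, and follow one periodic orbit of the unforced thermostat. Choose a smooth periodic set-point with $|u|\le U$ that equals $\bar\theta$ whenever this orbit switches, with $u=-U$ at the upper switching and $u=U$ at the lower one. Along the orbit the density is nondecreasing between switchings, since $D_0v=kw$ and $D_1w=kv$. The two switchings multiply it by
$$
\frac{\hat h_1(1-\hat h_0)}{(1-\hat h_1)\hat h_0}>1,\qquad\hat h_1=d-\frac\varepsilon2+\frac Uc,\qquad\hat h_0=d+\frac\varepsilon2-\frac Uc .
$$
So set-points just above this speed can make the peak density grow exponentially. This example does not show that Theorem 3 fails for larger $U$.

## 7 Concluding remarks

For noise-free first-order loads, the thermal rate $1/(RC)$ is the only choice, among fixed multiples of it, that makes every heterogeneous population minimum phase. At this rate the loads share a passivity inequality, so their storage functions add. For slow set-point motion and slowly varying data, this gives tracking of the true power with globally exponentially stable internal dynamics. Each load needs to know only its own time constant.

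The necessity statement concerns a guarantee for all populations. Other rates may work for a particular one. Thermal noise, compressor lockout, finitely many loads, and the second-order thermal models proposed in [1] are not covered here. The largest set-point speed for which Theorem 3 holds also remains open.

## Appendix A. Proof of Theorem 1

We omit the stars. For $t\le t_0$, take $\theta=\theta_s$ and $p=q=0$. For $t>t_0$, apply the law (6). Since
$$
H_\alpha=\frac{1+\varepsilon+p(1,t)+q(0,t)}{\Delta},
$$
we may reduce $S_0$ so that $S\le S_0$ implies $\langle H_\alpha\rangle\ge\frac12\langle1/\Delta\rangle$.

**Step 1: local construction.** Suppose the solution is known up to $t_1\ge t_0$, with $u,p,q$ Lipschitz uniformly in $\alpha$, and that
$$
S<S_0,\qquad|u|<U,\qquad\theta_-<\theta<\theta_+ . \tag{24}
$$
For an admissible continuation and $0\le t-t_1<1/\sup_\alpha r$, equation (4) gives
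$$
p(1,t)=p(z_1,t_1)+d(t)-d(t_1),
$$
where $z_1$ is the foot of the characteristic through $(1,t)$. In the variable $x$, characteristics solve (1) and do not depend on the set-point. Hence $z_1$ is a known Lipschitz function of $(\theta(t),t)$. The same holds for $p(1,t)$, and likewise for $q(0,t)$. Extend the data at $t_1$ as Lipschitz functions outside $[0,1]$.

The equations $\dot\theta=u$ and $\dot y_\alpha=F_\alpha-uH_\alpha$, with $u$ given by (6), now form a locally Lipschitz ordinary differential equation. Its state consists of $\theta$ and the bounded measurable function $\alpha\mapsto y_\alpha$. Its solution has a Lipschitz control $u$ that is continuous across $t_1$. At $t_1=t_0$, continuity holds because $F_\alpha=0$ and $\dot y_d=0$ there.

Solve (2) with this set-point. The outputs satisfy the same linear equations as the functions $y_\alpha$ just constructed, so they coincide, and $y=y_d$. The incoming traces in (4) are Lipschitz and compatible with the data at $t_1$. Thus $p$ and $q$ remain Lipschitz. Their $z$-derivatives are transported along characteristics, so $S$ is continuous.

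The length of the time step is fixed, and the Lipschitz constants on a step are controlled by those at its start. The construction therefore continues for as long as (24) holds.

**Step 2: uniform estimates.** While (24) holds, apply Theorem 2 to the solution and its delay by $\tau>0$. Then $|\tilde y|,|\dot{\tilde y}|\le\delta\tau$, and we may take $\xi=2\delta\tau$. By (10) and Young's inequality,
$$
\dot{\mathcal E}+\gamma\mathcal E\le M\delta^2\tau^2,\qquad\mathcal E(t_0)=0 .
$$
Hence $\mathcal E\le M\delta^2\tau^2$, and (9) gives $|\tilde\theta|\le M\delta\tau$. Letting $\tau\to0$, we obtain almost everywhere
$$
|u|^2+\big\langle\|p_t\|^2+\|q_t\|^2\big\rangle\le M\delta^2 .
$$
Now $|\dot d|\le M\delta$, and the speeds in (4) are bounded away from zero. The same bound therefore holds for $p_z$ and $q_z$.

From $\int(p+q)=0$ we get $|p(0,t)+q(0,t)|\le\|p_z\|+\|q_z\|$. Together with the boundary condition in (4), this gives
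$$
|p(0,t)|+|q(0,t)|\le M\big(|u|+\|p_z\|+\|q_z\|\big).
$$
Consequently $S\le M\delta$. By (5), $G_0(\theta-\theta_s)=-\langle n\rangle$, so $|\theta-\theta_s|\le M\delta$ as well.

For small $\delta_0$, these estimates keep all the inequalities in (24) uniformly strict. The solution is therefore global and satisfies the stated bounds. $\square$

## Appendix B. Proof of Proposition 2

For an integer $j\ge1$, sample the error at the times $l/j$. On $[l/j,(l+1)/j)$, move the set-point $\theta_j$ with velocity $U\operatorname{sgn}e_j(l/j)$, stopping if it would leave $\Theta$. These set-points are admissible. By (8), the densities and their traces are bounded on bounded time intervals, uniformly in $j$ and $\alpha$.

Along a subsequence, $\theta_j\to\theta$ locally uniformly and $u_j\to u$ weakly-$*$. Fix $\alpha$. For $\varphi\in C^1[0,1]$, the functions $t\mapsto\int\varphi v_j$ and $t\mapsto\int\varphi w_j$ are locally equi-Lipschitz. So every subsequence has a further subsequence along which these integrals converge locally uniformly, for all continuous $\varphi$.

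Since $u_j$ depends only on $t$, we can pass to the limit in (3). By uniqueness for (2), the limit is the solution driven by $\theta$, whichever further subsequence was taken. Thus $y_{\alpha,j}\to y_\alpha$ for every $\alpha$. Dominated convergence and the equi-Lipschitz bound give $e_j\to e$ locally uniformly.

Let $[t_1,t_2]$ be an interval on which $e>0$. For large $j$, all the samples used on this interval are positive. Passing to the limit gives
$$
\theta(t)=\min\{\theta(t_1)+U(t-t_1),\theta_+\},\qquad t\in[t_1,t_2].
$$
The case $e<0$ is symmetric. Hence (7) holds almost everywhere. $\square$
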